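# Gaussian Fluctuations and Localization of Eigenvectors in Data Stream Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only the last $L$ points of a stream of $n$ points can be stored, spectral clustering must work with a banded Gram kernel matrix. For $n\gg L$, the noise in this matrix is not rotationally invariant, the signal does not have low rank, and there is no spectral gap. We show that the entries of the dominant eigenvector are nevertheless asymptotically Gaussian once divided by their local root mean square. This holds for a two-class Gaussian mixture at every fixed signal-to-noise ratio above the spectral threshold, and for every stream length $L\ll n\le e^{o(L)}$. It yields the exact limiting error rate, which does not depend on $n$. The local root mean square undergoes a transition when $n$ is of order $L^{4/3}$. It is deterministic below this scale, follows the ground state of a white-noise Schrödinger operator at this scale, and localizes above it. In the last regime, the alignment of the eigenvector with the labels vanishes while its classification accuracy is unchanged.

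**Index Terms.** Spectral clustering, data stream, central limit theorem, banded kernel matrix, localization.

## I. Introduction

Spectral clustering reads class labels from the dominant eigenvectors of a similarity matrix. Take independent points $x_i\sim\mathcal N(j_i\mu,I_p)$ with unknown labels $j_i=\pm1$. The method estimates $j_i$ by the sign of $\hat v_i$, where $\hat v$ is the dominant eigenvector of their Gram matrix. If the points arrive as a stream and only $L$ of them fit in memory, the inner product $x_i^\top x_k$ is available only when $|i-k|<L$. The Gram matrix is then replaced by a band.

For the full Gram matrix, Lebeau, Chatelain and Couillet [1] proved that $\sqrt n\,\hat v_i$ is asymptotically $\mathcal N(\sqrt\zeta j_i,1-\zeta)$, where $\zeta$ is the limiting squared alignment of $\hat v$ with $j/\sqrt n$. The alignment thus determines the error rate. Their proof uses rotational invariance, and they ask how the result extends to the stream model of [2]. That work computes the spectrum, spikes and alignments for proportional $n,p,L$, using a circulant approximation of the band.

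We answer the question for long streams, $n\gg L$. We find that
$$\hat v_i\approx a_i\big(\sqrt\zeta\,j_i+\sqrt{1-\zeta}\,g_i\big),$$
where the $g_i$ are standard Gaussian and $a_i>0$ is a slowly varying *envelope*. The envelope is asymptotically deterministic only when $n\ll L^{4/3}$. The formula remains valid far beyond this scale, including on the parts of the stream that carry almost none of the mass of $\hat v$. Since the envelope does not affect signs, the error rate follows.

Known results on spiked band matrices [3] concern finite-rank signals, and entrywise perturbation bounds such as [4] require a spectral gap. For graphs with locality, the algorithms of [5] avoid the lack of a gap by working on small windows and propagating labels. The closest result on the envelope is due to Chakraborty and Luh [6]. For band random graphs, they prove a localization transition at bandwidth $n^{3/5}$, with a white-noise Schrödinger limit. Building on [7], they describe the localized phase more finely than we do. In their model, the mean dominates the noise in norm and the dominant eigenvector is automatically positive. Here signal and noise have comparable norms, a fixed fraction of the eigenvector is noise, and its signs are the object of study.

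The central limit theorem rests on three facts.

1. Eliminating the noise leaves an equation for the envelope that is close to an averaging equation.
2. This equation has a Perron–Frobenius property, although its matrix is not entrywise nonnegative. Errors can therefore be bounded relative to the local size of the eigenvector.
3. Invariance of the noise under sign changes then replaces rotational invariance.

Section II states the results and Section III proves them.

## II. Model and Main Results

### A. Notations

We write $[n]=\{1,\dots,n\}$, and $\partial i=\min(i,n+1-i)$ for the distance to the ends. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. Inequalities between vectors are entrywise, $\preceq$ is the semidefinite order, $\odot$ is the entrywise product, and $\mathbf 1$ is the all-ones vector. The standard Gaussian distribution function is $\Phi$. Positive constants $c,C$ do not depend on $n,p,L$.

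### B. Banded Kernel Model

Let $j\in\{\pm1\}^n$ be arbitrary, let $x_i\sim\mathcal N(j_i\mu,I_p)$ be independent, and put $N=2L-1$. The kernel matrix $K$ and the moving average $S$ are the $n\times n$ matrices
$$K_{ik}=\tfrac1p\,x_i^\top x_k\,1_{|i-k|<L},\qquad S_{ik}=\tfrac1N\,1_{|i-k|<L}.$$
Let $\lambda_1$ be the largest eigenvalue of $K$, and $\hat v$ an associated unit eigenvector with $j^\top\hat v\ge0$. All limits are taken as $n,p,L\to\infty$ under the following assumptions.

**Assumption 1.** $N/p\to\gamma\in(0,\infty)$, and $\theta=\|\mu\|^2>0$ is fixed.

**Assumption 2.** $n/L\to\infty$ and $\log n=o(L)$.

### C. Dominant Eigenvalue and Phase Transition

Let $s(\omega)=\sin\omega/\omega$. For $0<u<1$, define
$$\Xi(u)=\frac\gamma u+1+\frac u\pi\int_{\mathbb R}\frac{s^2}{1-us}\,d\omega=\frac\gamma u+\sum_{d\ge1}r_du^{d-1}.$$
Here $r_d$ is the density at $0$ of a sum of $d$ independent uniform variables on $[-\frac12,\frac12]$. The function $\Xi$ is strictly convex and diverges at both ends. Let $E_+=\Xi(u_c)$ be its minimum, and set
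$$\chi=\frac1{\pi\gamma}\int_{\mathbb R}\frac{s^2\,d\omega}{(1+\theta-s)^2},\qquad \xi=\Xi\Big(\frac1{1+\theta}\Big),\qquad \zeta=\frac{\theta(1-\chi)}{1+\theta}.$$
At $u=1/(1+\theta)$ we have $\Xi'(u)=-\gamma(1-\chi)/u^2$. Hence $\chi<1$ exactly when $\theta>1/u_c-1$. The expressions for $\xi$ and $\zeta$ are the $L/n\to0$ forms of those in [2].

**Theorem 1 (Threshold).**

(a) *If $\chi<1$, then $\lambda_1\to\xi>E_+$ in probability, and $\lambda_1$ is simple with probability tending to one.*

(b) *If $\chi\ge1$, then $\lambda_1\to E_+$ and $\|S(j\odot\hat v)\|\to0$ in probability.*

(c) *If $\chi<1$ and Assumption 2 is replaced by $\log n\ge cL$, then $\lambda_1\ge\xi+c'$ with probability tending to one, for some $c'>0$.*

Part (b) says that below the threshold, even the local correlations between $\hat v$ and the labels vanish in norm. Part (c) says that the range of stream lengths in (a) cannot be enlarged.

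### D. Fluctuations of the Eigenvector Entries

Define the envelope as the local root mean square
$$a_i=\Big(\frac1N\sum_{|k-i|<L}\hat v_k^2\Big)^{1/2}.$$
It can be computed without the labels. Our main result is that the theorem of [1] holds with $a_i$ in place of $1/\sqrt n$.

**Theorem 2 (Gaussian fluctuations).** *Let $\chi<1$. Let $\mathcal I\subset[n]$ be a deterministic ordered set of fixed cardinality with $\min_{i\in\mathcal I}\partial i/L\to\infty$. Then*
$$\left(\frac{\hat v_i/a_i-\sqrt\zeta\,j_i}{\sqrt{1-\zeta}}\right)_{i\in\mathcal I}\xrightarrow{\ \mathcal D\ }\mathcal N(0,I_{|\mathcal I|}).$$
*Moreover, in probability,*
$$\frac1n\,\#\{i:\ j_i\hat v_i\le0\}\longrightarrow\Phi\Big(-\sqrt{\tfrac{\zeta}{1-\zeta}}\Big).$$

A single choice of sign thus serves the whole stream. For $L=p/2$ and $\theta=3$, the formula gives an error of about $7.4\%$. By [1], a separate batch of $L$ points has an error of about $11.8\%$.

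### E. Localization of the Envelope

Let $B$ be a standard Brownian motion and $\beta\ge0$. Let $\psi_\beta$ be the nonnegative minimizer of
$$\mathcal E(\varphi)=\int_0^1(\varphi')^2+\beta\int_0^1(\varphi^2)'B,\qquad \varphi\in H_0^1(0,1),\quad\int_0^1\varphi^2=1.$$
This is the Dirichlet ground state of $-d^2/dx^2-\beta B'$ [8]. It is unique and positive on $(0,1)$, because $(\psi,\psi'+\beta B\psi)$ solves a linear differential system with continuous coefficients. Put
$$\sigma^2=\frac{2\chi}{1-\chi}+\frac{4\theta+2}{(1+\theta)^2}.$$

**Theorem 3 (Transition at $L^{4/3}$).** *Let $\chi<1$ and $n^{3/2}/N^2\to\alpha\in[0,\infty]$.*

(a) *Let $\alpha<\infty$ and $\beta=24\sigma\alpha$. For finitely many distinct indices with $i_k/n\to t_k\in(0,1)$,*
$$\big(\sqrt n\,j_{i_k}\hat v_{i_k}\big)_k\xrightarrow{\ \mathcal D\ }\Big(\psi_\beta(t_k)\big(\sqrt\zeta+\sqrt{1-\zeta}\,g_k\big)\Big)_k,$$
*where the $g_k$ are independent standard Gaussians, independent of $B$. Also $j^\top\hat v/\sqrt n\xrightarrow{\mathcal D}\sqrt\zeta\int_0^1\psi_\beta$.*

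(b) *Let $\alpha=\infty$. If $\ell=o(n)$ and $\ell^3\gg L^4\log(n/\ell)$, then some interval of length $\ell$ carries a fraction $1-o_{\mathbb P}(1)$ of $\sum_i\hat v_i^2$. In particular, $j^\top\hat v/\sqrt n\to0$ in probability.*

For $n\ll L^{4/3}$, the entries are Gaussian with the deterministic profile $\psi_0(t)=\sqrt2\sin\pi t$. For $0<\alpha<\infty$ the profile is random, since it determines $B$ up to a linear function. For $n\gg L^{4/3}$ the alignment vanishes, yet Theorem 2 still applies.

## III. Proof of Main Results

### A. Reduction and Two Tools

Replacing $x_i$ by $j_ix_i$ conjugates $K$ by $\operatorname{diag}(j)$, and a common rotation of the points leaves $K$ unchanged. We may therefore take $j=\mathbf 1$ and $\mu=\sqrt\theta e_1$. We write $v$ for $\hat v$.

Let $y_i\sim\mathcal N(\sqrt\theta,1)$ be the first coordinate of $x_i$ and $Y=\operatorname{diag}(y)$. Let $W\in\mathbb R^{(p-1)\times n}$ hold the other coordinates. In finite-dimensional identities, $\gamma$ stands for $N/p$. Then
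$$K=H+\gamma YSY,\qquad H_{ik}=\tfrac1p(W^\top W)_{ik}1_{|i-k|<L},$$
and $H$ is independent of $Y$.

*Concentration.* Let $\Omega_0$ be the event that every block of $2N$ consecutive columns of $W$ has norm at most $C\sqrt N$. Since $\log n=o(N)$, we have $\mathbb P(\Omega_0^c)\le e^{-cN}$. On $\Omega_0$, the map $W\mapsto H$ is $C/\sqrt N$-Lipschitz for the Frobenius norms. A real Lipschitz function on a subset of $\Omega_0$ extends to all $W$ with the same Lipschitz constant and bounds, so Gaussian concentration applies to it.

*Cutoffs.* Let $A$ be symmetric with the same band as $K$. Let $\phi$ be diagonal, with entries forming a $C/\ell$-Lipschitz sequence supported in an interval $J$. Then
$$|x^\top[\phi,[\phi,A]]x|\le C(N/\ell)^2\|A\|\sum_{\operatorname{dist}(i,J)\le N}x_i^2.\tag{1}$$
Indeed, $A$ is block tridiagonal with blocks of size $N$. On each pair of adjacent blocks, subtracting a constant makes $\phi$ of size $O(N/\ell)$. Now cover $[n]$ by windows $J$ of length $\ell\ge N$ with bounded overlap, and choose cutoffs with $\sum_J\phi_J^2=1$. The IMS formula [9] gives
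$$\Big\|A-\sum_J\phi_JA\phi_J\Big\|=\frac12\Big\|\sum_J[\phi_J,[\phi_J,A]]\Big\|\le C(N/\ell)^2\|A\|.\tag{2}$$
We denote principal submatrices by $A_J$.

### B. The Noise Matrix

For $z\ge E_+$, let $u(z)\in(0,u_c]$ solve $\Xi(u)=z$, and put $m(z)=u(z)/\gamma$. Let $c_{k,N}$ be the value of $\mathbb E(H^k)_{ii}$ for a stream indexed by $\mathbb Z$.

**Lemma 1.**

(i) *We have $0\le\mathbb E(H^k)_{ii}\le c_{k,N}$, with equality on the right if $\partial i>kL$. For fixed $k$, $c_{k,N}\to c_k$, where $\sum_kc_kz^{-k-1}=m(z)$ for $z\ge E_+$.*

(ii) *For every $\rho>E_+$, $\mathbb P(\|H\|>\rho)\le e^{-cN}$.*

*Proof.* (i) Expand $(H^k)_{ii}$ over closed walks that alternate between columns and rows of $W$. Every term has nonnegative expectation. The moments therefore increase when rows, columns or entries of the band are added. This gives the inequalities, and the equality holds when no walk can reach an end.

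For fixed $k$, each free index has $O(N)$ values. As for Wishart matrices, only walks that traverse a tree twice survive in the limit. In such a tree, a row vertex of degree $d$ visits its neighbors in cyclic order. Summing over this vertex and its children gives the factor
$$(p-1)\gamma^d(S^d)_{ii}\longrightarrow\gamma^{d-1}r_d.$$
Decompose trees at the root and let their height increase. The generating function is then the smallest positive solution of $m=(z-\sum_dr_d(\gamma m)^{d-1})^{-1}$, that is, of $\Xi(\gamma m)=z$. In particular, $c_k\le CE_+^k$.

(ii) We use Schultz's theorem [10], in its standard form with matrix coefficients. For a fixed polynomial in independent $b\times b$ matrices with i.i.d. $\mathcal N(0,1/b)$ entries and their transposes, the norm converges almost surely to the norm of the same polynomial in free circular elements. For a self-adjoint polynomial, this limit equals $\lim_k\tau_{2k}^{1/2k}$, where $\tau_k$ is the limiting normalized $k$-th moment.

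Fix $R$ and a small $\delta>0$, and let $|J|=RN$. Group the columns into blocks of size $b=\lceil\delta N\rceil$, adding columns to reach a fixed number of blocks. Enlarge the band to all pairs of blocks at distance at most $\lceil1/(2\delta)\rceil+1$. Increase the number of rows to $(\lceil1/(\gamma\delta)\rceil+1)b$. The resulting matrix $\widehat H$ is a polynomial of the above kind.

The bandwidth and the number of rows have grown by factors at most $1+C\delta$. By (i), the limiting moments of $\widehat H$ are at most $(1+C\delta)^kc_k$, so $\lim\|\widehat H\|\le(1+C\delta)E_+$. For $k=\lfloor\log^2N\rfloor$, monotonicity and concentration give
$$\mathbb E\|H_J\|^{2k}\le\mathbb E\operatorname{tr}\widehat H^{2k}\le CN\big((1+C\delta)E_++o(1)\big)^{2k}.$$
Since $\delta$ is arbitrary, $\|H_J\|\le E_++o_{\mathbb P}(1)$. By concentration, any fixed excess has probability at most $e^{-cN}$. A union bound over windows and (2), with $R$ large, finish the proof. ∎

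### C. Resolvent Estimates

Fix $E_+<\rho<z_-$, with $z_-<\xi$ when $\chi<1$. Let $\Omega=\Omega_0\cap\{\|H\|\le\rho\}$. On $\Omega$, for $z\ge z_-$, define
$$G=(z-H)^{-1}=\sum_kz^{-k-1}H^k,\qquad M=\gamma YGY.$$
Changing the signs of columns of $W$ preserves both its law and $\Omega$, and conjugates $H$ by a diagonal sign matrix. Hence $\bar G=\mathbb E[G1_\Omega]$ is diagonal. Put
$$D=\mathbb E[M1_\Omega]=\gamma(1+\theta)\bar G,\qquad\Delta=M-D.$$
Primes on these matrices denote derivatives in $z$.

The matrix $H^k$ has bandwidth at most $kL$. Choose $\kappa>0$ so that
$$\sum_{k\ge t/L-1}(k+1)^3(\rho/z_-)^k\le Cw(t),\qquad w(t)=e^{-8\kappa t/N}.$$
Then the $I\times J$ block of $G$ has norm at most $Cw(\operatorname{dist}(I,J))$.

Let $k_0=\lfloor\log^2N\rfloor$ and $d(z)=\gamma(1+\theta)\sum_{k\le k_0}c_{k,N}z^{-k-1}$. For $k\le k_0$, fixed moments of the entries of $H^k$ are at most $e^{O(k_0)}$. The event $\Omega^c$ therefore contributes negligibly to them. Lemma 1, applied also to a stream of length $N^2$, gives $c_{k,N}\le2\rho^k$ and
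$$c/z\le D_{ii}\le d+N^{-10},\qquad|D_{ii}-d|+|D'_{ii}-d'|\le Cw(\partial i)+N^{-10}.\tag{3}$$
Moreover, $d\to(1+\theta)u$ uniformly on $[z_-,\infty)$, together with its derivative.

For a random function of $z$, write
$$[X]_q=\Big\|1_\Omega\sup_{z\ge z_-}(|X|+|X'|)\Big\|_{L^q}.$$

**Lemma 2.** *Let $2\le q\le N$, let $b\in\mathbb C^n$ be deterministic with $\|b\|_\infty\le1$, and let $t=\operatorname{dist}(i,\operatorname{supp}b)$. Then*
$$[(G-\bar G)_{ik}]_q\le C\sqrt{q/N}\,w(|i-k|),\tag{4}$$
$$[(GYb)_i]_q\le C\sqrt q\,w(t),\tag{5}$$
$$[(S\Delta b)_i]_q\le C\sqrt{q/N}\,w(t).\tag{6}$$
*The bound (6) also holds with $YG-\sqrt\theta\bar G$ or $G-\bar G$ in place of $\Delta$. For fixed $q$,*
$$N^{3/2}[(GYS\Delta S)_{il}]_q+N^2[(S\Delta S\Delta S)_{il}]_q\le C_q\log N\,\sqrt{w(|i-l|)}.\tag{7}$$

*Proof.* We bound each term of the series for $G$ and then sum. Terms whose bandwidth is too small vanish, which produces the factors $w$.

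For deterministic $A$, the function $\operatorname{tr}AH^k$ is $Ck\rho^k\|A\|_F/\sqrt N$-Lipschitz on $\Omega$ and bounded there by $\sqrt n\rho^k\|A\|_F$. Since $\sqrt n\,\mathbb P(\Omega^c)\le e^{-cN}$, concentration gives
$$\big\|1_\Omega\operatorname{tr}A(H^k-\mathbb E[H^k1_\Omega])\big\|_{L^q}\le C(k+1)\rho^k\|A\|_F\sqrt{q/N}.\tag{8}$$
This proves (4).

By sign invariance, $1_\Omega|(H^kYb)_i|$ has the law of $1_\Omega|\sum_l(H^k)_{il}\epsilon_ly_lb_l|$, where the $\epsilon_l$ are independent uniform signs. Given $W$, this is a centered sub-Gaussian sum whose coefficients have norm at most $\rho^k$. This proves (5).

For (6), take $b$ real and let $e$ be the indicator of $\{l:|l-i|<L\}$. In $e^\top YH^kYb$, we may restrict $b$ to $(k+1)N$ coordinates. Condition on $W\in\Omega$. The Hanson–Wright inequality [11], with the Gaussian bound for the linear part, bounds the $L^q$ deviation in $y$ by $C\rho^k(\sqrt{q(k+1)N}+q)$. The conditional mean is $\operatorname{tr}AH^k$, where
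$$A=\theta\,be^\top+\operatorname{diag}(e\odot b),\qquad\|A\|_F\le CN\sqrt{k+1}.$$
Apply (8) and divide by $N$. Removing one or both factors $Y$ only removes terms from this calculation.

For (7), write $S_{kl}=\frac1{2\pi}\int_{-\pi}^\pi\hat s(\omega)e^{\mathrm i\omega(k-l)}d\omega$, where
$$\hat s(\omega)=\frac{\sin(N\omega/2)}{N\sin(\omega/2)},\qquad\int_{-\pi}^{\pi}|\hat s|\le\frac{C\log N}N.$$
Insert this for the factor $S$ that precedes the last $\Delta$. Restrict its row index to a block $I$ of length $N$, and its column index to the $N$-neighborhood of $I$. The integrand becomes a product of two factors covered by (5) and (6). Apply Hölder's inequality and sum over $I$. ∎

Let $\varepsilon=C\sqrt{\log n/N}$, which tends to zero. Let $\mathcal G\subset\Omega$ be the event on which all $y_i\ne0$, every $N$ consecutive $y_i^2$ sum to at most $CN$, and
$$|(S\Delta S)_{ik}|\le\frac\varepsilon Nw(|i-k|),\qquad|(S\Delta\mathbf 1)_i|\le\varepsilon\tag{9}$$
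for all $i,k$ and $z\ge z_-$. We also require (9) for the two variants of $\Delta$ in Lemma 2. By (6) with $q=3\log n$, Markov's inequality and a union bound, $\mathbb P(\mathcal G)\to1$. Deterministic estimates below are made on $\mathcal G$, with $N$ large.

For a vector $f$, put $f_i^*=\max_ke^{-\kappa|i-k|/N}|f_k|$. The block decay of $G$ and the Cauchy–Schwarz inequality give the first bound below. The second then follows from (9):
$$\sum_{|k-i|\le N}|(Mf)_k|\le CNf_i^*,\qquad|S\Delta SMf|\le C\varepsilon f^*.\tag{10}$$

### D. Location of the Dominant Eigenvalue

We use the Birman–Schwinger reduction. The matrix $M$ is positive definite, so $SM$ is diagonalizable with real spectrum. Its largest eigenvalue $r(z)$ is also that of $\gamma G^{1/2}YSYG^{1/2}$. Thus $z-\lambda_1$ and $1-r(z)$ have the same sign, and
$$z-K\succeq(1-r(z))(z-H).\tag{11}$$

We claim that $r(z)\to(1+\theta)u(z)$ for each fixed $z\ge z_-$. If $SMf=rf$ with $r>0$, then $rf=SDf+r^{-1}S\Delta SMf$. Taking maximum norms gives $r\le d+o(1)+C\varepsilon/r$. Conversely, take $f=S\mathbf 1$. Then $SMf=SDf+O(\varepsilon)$ entrywise and $\|Mf\|_1\le Cn$. By (3),
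$$r\ge\frac{(Mf)^\top SMf}{(Mf)^\top f}=\frac{(SMf)^\top Df+O(\varepsilon n)}{\mathbf 1^\top SMf}=d+o(1).$$
This proves the claim. If $\chi<1$, the function $(1+\theta)u$ decreases strictly through $1$ at $\xi$. Hence $\lambda_1\to\xi$.

Now let $\chi\ge1$. Then $(1+\theta)u(z)\le u(z)/u_c<1$ for all $z>E_+$, so $\lambda_1\le E_++o_{\mathbb P}(1)$. By Lemma 1 and (8), the spectral distribution of $H$ converges to the law with moments $c_k$. Its support contains $E_+$, because $m'$ diverges there. Since $\|K-H\|_F^2=O(n/N)$, the matrix $K$ has the same limiting distribution. Hence $\lambda_1\to E_+$. Finally, (11) gives
$$\|Sv\|^2\le(z-\lambda_1)\|S(z-K)^{-1}S\|\le\frac{(z-\lambda_1)\|SGS\|}{1-r(z)}.$$
By (3) and (9), $\|SGS\|\le1/\gamma+o(1)$. Also $1-u(z)/u_c\ge c\sqrt{z-E_+}$ near $E_+$. Letting $z\downarrow E_+$ proves Theorem 1(b).

From now on $\chi<1$, and matrices are evaluated at $z=\lambda_1$ unless stated otherwise. The maps
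$$f=SYv,\qquad v=\gamma GYf\tag{12}$$
identify the dominant eigenspace of $K$ with the solutions of $f=SMf$. For such a pair, $Mf=Yv$. Moreover, $r(\lambda_1)=1$ and $d(\lambda_1)\to1$.

### E. Positivity of the Envelope

We first need a Harnack inequality.

**Lemma 3.** *Let $f>0$ satisfy $f\ge c_0Sf$, and put $F=S^2f$. Then $Sf\le2F$, and $F_k\le CF_i$ for $|k-i|\le N$. For every $\kappa'>0$, there is $\delta=\delta(\kappa',c_0)>0$ with the following property. If $N\ge1/\delta$, $\partial i\ge2N/\delta$, and $f\ge(1-\delta)Sf$ within distance $N/\delta$ of $i$, then $C$ can be replaced by $e^{\kappa'}$.*

*Proof.* Two indices at distance less than $L$ have at least $L$ common neighbors. Hence $S\le2S^2$ entrywise. Next, $(S^2)_{kl}\le N^{-1}1_{|k-l|<N}$, while $(S^8)_{il}\ge c/N$ whenever $|i-l|\le2N$. Thus $F_k\le C(S^8f)_i\le Cc_0^{-6}F_i$.

Suppose the last assertion fails along a sequence $\delta\to0$, and normalize $F_i=1$. Since $F=S(Sf)$, the bounds just proved show that the interpolated functions $x\mapsto F_{i+xN}$ are locally bounded and locally equi-Lipschitz. A subsequence converges to a nonconstant continuous $\varphi\ge0$ satisfying $\varphi(x)\ge\int_{x-1/2}^{x+1/2}\varphi$ on $\mathbb R$. Along the random walk with uniform steps, $\varphi$ is a nonnegative supermartingale, so it converges. This walk visits every interval infinitely often. Hence $\varphi$ is constant, a contradiction. ∎

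**Lemma 4.** *The eigenvalue $\lambda_1$ is simple. There is a constant $A$ such that $f=SYv$ satisfies, uniformly over its entries,*
$$f>0,\qquad f^*\le Af,\qquad f=(1+o(1))SDf.\tag{13}$$
*If $\partial i/N\to\infty$, then for every fixed $R$,*
$$\max_{|k-i|\le RN}|f_k/f_i-1|\to0.\tag{14}$$
*Finally,*
$$\mathbf 1^\top v=(1+o(1))\,\gamma\sqrt\theta\sum_k\bar G_{kk}f_k.\tag{15}$$

*Proof.* Consider the closed cone $\mathcal C=\{f:f^*\le Af\}$. Its nonzero elements are strictly positive. We show that the following holds for a suitable $A\ge4$.

*Claim.* Suppose that $f\in\mathcal C\setminus\{0\}$ solves $f=tSMf+Sb$, where either $t\in[0,1)$ and $b\in[1,2]^n$, or $t=1$ and $b=0$. Then $f^*\le\frac A2f$. In particular, $f$ is interior to $\mathcal C$.

Since $f=S(tMf+b)$, the bounds (9) and (10) give $|S\Delta f|\le C\varepsilon(Af+\|b\|_\infty)$. Also $Sb\ge\|b\|_\infty/4$. For any fixed $A$, it follows that
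$$(1+o(1))f\ge tSDf+\tfrac12Sb,\qquad(1-o(1))f\le tSDf+2Sb.\tag{16}$$
For $t\ge\frac12$, this gives $f\ge c_0Sf$ with $c_0$ independent of $A$. Take $\delta<1$ from Lemma 3, with $\kappa'=\kappa$.

If $t\le1-\delta/2$, then (16) and $D_{ii}\le1+o(1)$ give $1/5\le f\le10/\delta$. Hence $f^*\le(50/\delta)f$.

If $t>1-\delta/2$, then (3) and (16) give $f\ge(1-\delta)Sf$ except within $C_\delta N$ of the ends. Apply Lemma 3 along steps of length $N$ from $i$ to $k$. Only boundedly many steps are near an end, so $F=S^2f$ satisfies $F_k\le Ce^{\kappa|i-k|/N}F_i$. By (16) and $Sf\le2F$,
$$c(F+\|b\|_\infty)\le f\le C(F+\|b\|_\infty).$$
Hence $f^*\le Cf$.

In both cases the constant does not depend on $A$. Taking $A$ to be twice the larger constant proves the claim.

For $b\in[1,2]^n$, consider $f_t=(I-tSM)^{-1}Sb$. This vector is continuous and nonzero on $[0,1)$, because the spectrum of $SM$ lies in $(-\infty,1]$. We have $f_0\in\mathcal C$, and the claim prevents $f_t$ from reaching the boundary of $\mathcal C$. As $t\uparrow1$,
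$$(1-t)f_t\to PSb\in\mathcal C,$$
where $P$ is the spectral projection of $SM$ at $1$. Since $PSM=P\ne0$, some $b\in[1,2]^n$ has $PSb\ne0$.

The eigenspace therefore meets $\mathcal C\setminus\{0\}$. By the claim, this intersection is both open and closed in the eigenspace with the origin removed. In dimension at least two, that space is connected, so $\mathcal C$ would contain two opposite nonzero vectors. The eigenspace is thus a line spanned by some $f\in\mathcal C$.

For this $f$, (16) gives (13). Far from the ends, $f=(1+o(1))Sf=(1+o(1))S^2f$. Lemma 3 with arbitrarily small $\kappa'$ then gives (14). Finally, (9) and (10) give
$$\mathbf 1^\top GYf=(SYG\mathbf 1)^\top Mf=\sqrt\theta\sum_k\bar G_{kk}f_k+O(\varepsilon\|f\|_1).$$
This is positive, so $f>0$ agrees with our sign convention for $v$, and (15) holds. ∎

This also completes the proof of Theorem 1(a).

### F. Proof of Theorem 2

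Let $\partial i/N\to\infty$ and put $X_i=\gamma(G(\xi)Y\mathbf 1)_i$. We first show that
$$v_i/f_i-X_i\to0\quad\text{in probability}.\tag{17}$$
From (12) and $f=SDf+S\Delta SMf$,
$$\frac{v_i}{\gamma f_i}=\sum_k(GYS)_{ik}\frac{D_{kk}f_k}{f_i}+\sum_l(GYS\Delta S)_{il}\frac{(Mf)_l}{f_i}.$$

Split the second sum into blocks $I$ of length $N$, and let $t=\operatorname{dist}(i,I)$. By (10) and (13), $\sum_{l\in I}|(Mf)_l|\le CNe^{\kappa t/N}f_i$. By (7) with $q=4$, the largest coefficient in $I$ has expectation at most $CN^{-5/4}\log N\,e^{-4\kappa t/N}$. The second sum is therefore $O_{\mathbb P}(N^{-1/4}\log N)$.

In the first sum, $[(GYS)_{ik}]_2\le Cw(|i-k|)/N$ by (5). The ratio $D_{kk}f_k/f_i$ is at most $Ce^{\kappa|i-k|/N}$, and it tends to $1$ uniformly on $|k-i|\le RN$. The first sum thus equals $(GYS\mathbf 1)_i+o_{\mathbb P}(1)$. By (5), we may replace $S\mathbf 1$ by $\mathbf 1$, and $\lambda_1$ by $\xi$. This proves (17).

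By sign invariance, the $X_i$ have the same joint law as
$$\gamma G_{ii}y_i+\gamma\epsilon_i\sum_{k\ne i}G_{ik}\epsilon_ky_k,\qquad G=G(\xi),$$
with independent uniform signs $\epsilon_k$. By (3), (4) and $G'=-G^2$, the restrictions of $G$ and $G^2$ to $\mathcal I$ converge in probability to $m(\xi)I$ and $-m'(\xi)I$. Also $\sum_{k\ne i}G_{ik}^4=O_{\mathbb P}(1/N)$.

Condition on $W$ and on $(\epsilon_i,y_i)_{i\in\mathcal I}$. Lyapunov's theorem shows that the sums over $k$ converge to independent centered Gaussians of variance $(1+\theta)(-m'-m^2)$. At $z=\xi$,
$$\gamma m=\frac1{1+\theta},\qquad-m'=\frac{m^2}{1-\chi}.\tag{18}$$
The $X_i$ therefore converge to independent Gaussians with mean $\sqrt\theta/(1+\theta)$ and second moment
$$\nu^2=\frac1{(1+\theta)(1-\chi)}.$$
Equivalently, the limit of $X_i/\nu$ is $\mathcal N(\sqrt\zeta,1-\zeta)$.

This holds along every sequence of distinct pairs of indices far from the ends. By (5), the $X_k$ have bounded moments. Chebyshev's inequality then gives $N^{-1}\sum_{|k-i|<L}X_k^2\to\nu^2$. The block decay of $G$ and $G'$, together with (13), (14) and $\lambda_1\to\xi$, gives
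$$\sum_{|k-i|<L}(v_k/f_i-X_k)^2=o(N).$$
Hence
$$a_i/f_i\to\nu\quad\text{in probability}.\tag{19}$$
With (17), this proves the central limit theorem. Its cases $|\mathcal I|=1$ and $|\mathcal I|=2$ give the limiting mean of the error rate and show that its variance vanishes. The indices within $\sqrt{nN}$ of the ends form a negligible fraction. ∎

### G. Proof of Theorem 3(a)

Put $\eta=N/n$, so that $cN^{-1/3}\le\eta\to0$. Write $X\prec x$ if $X/(N^ax)\to0$ in probability for every $a>0$. Let $V=S\Delta S$. Since $n$ is polynomial in $N$, Lemma 2 gives the following bounds, uniformly in the indices and in $z$:
$$|V_{ik}|\prec N^{-3/2}w(|i-k|),\quad\|V\|+\|V'\|\prec N^{-1/2},\quad\|S\Delta S\Delta S\|\prec N^{-1}.\tag{20}$$
Also $\|Y\|+\|M\|\prec1$.

*Step 1: two energy inequalities.* Write $d=d(\lambda_1)$, $\mathcal Q(x)=x^\top(I-S)x$, and $F=Df/\|Df\|$. Iterating $f=SDf+S\Delta f$ gives
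$$f=(S+V)Df+S\Delta S\Delta SMf.$$
Take the inner product with $Df$ and use $D_{ii}\le d+N^{-10}$. This yields
$$\mathcal Q(F)-F^\top VF\le1-1/d+o_{\mathbb P}(\eta^2).\tag{21}$$

Next, take $\varphi\in C_c^\infty(0,1)$ with $\int\varphi^2=1$. Let $b$ be the unit vector proportional to $(\varphi(i/n))_i$. Taylor expansion gives
$$\mathcal Q(b)\sim\frac{\eta^2}{24}\int(\varphi')^2,\qquad b^\top S^kb=1-k\mathcal Q(b)+o(\eta^2),\qquad\|Sb-b\|=O(\eta^2).$$
Since $r(\lambda_1)=1$, we have $M-MSM\succeq0$. Evaluate this form at $Sb$ and expand $M=D+\Delta$. By (3) and (20),
$$0\le d-d^2+(3d^2-2d)\mathcal Q(b)+(1-2d)\,b^\top Vb+o_{\mathbb P}(\eta^2).$$
Since $d\to1$, it follows that
$$1-1/d\le\mathcal Q(b)-(1+o(1))\,b^\top Vb+o_{\mathbb P}(\eta^2).\tag{22}$$

Together, (21) and (22) give $|d-1|\prec N^{-1/2}+\eta^2$. Let $z_0\to\xi$ be the deterministic solution of $d(z_0)=1$. Since $d'\le-c$ near $\xi$, the same bound holds for $|\lambda_1-z_0|$. By (20), $\|V(\lambda_1)-V(z_0)\|=o_{\mathbb P}(\eta^2)$. We may therefore take $V=V(z_0)$ in (21) and (22).

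*Step 2: the potential.* Let $U=V\mathbf 1$, extended by zero, and put
$$B_n(x)=\frac1{n\eta^2}\sum_{i\le nx}U_i.$$
We show that $B_n\to\sigma\alpha B$ in distribution for the uniform norm, asymptotically independently of any finite family of the $X_i$.

If $n\le N^{6/5}$, then $\alpha=0$ and $\|B_n\|_\infty\prec\eta^{-2}N^{-1/2}\le N^{-1/10}$. We may thus assume $n>N^{6/5}$.

Truncate the series for $G$ at $k_0$, drop the restriction to $\Omega$, and center exactly. This changes $U$ by $\prec N^{-10}$. The new $U_i$ is centered and depends only on the points within $(k_0+2)N$ of $i$. The sequence is stationary away from the ends, and $\|U_i\|_{L^q}\le C_qN^{-1/2}$ by (6). Split an interval of length $\ell\ge N$ into pieces of length $2(k_0+2)N$, and sum even and odd pieces separately. By independence, the sum of $U_i$ over the interval has $L^q$ norm at most $N^{o(1)}\sqrt\ell$.

Now divide $[n]$ into blocks of length $\ell=\lfloor N^{11/10}\rfloor$, separated by gaps of length $2(k_0+2)N$. The gap sums are independent, with total variance $o(n)$. Partial sums within a block or gap are uniformly $\prec\sqrt\ell$, hence $o_{\mathbb P}(\sqrt n)$. The interior block sums are i.i.d. and satisfy Lyapunov's condition.

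It remains to compute the variance of the sum over a block $I$. Put $e=S1_I$. By sign invariance, the terms $y_iy_kG_{ik}$ with $i<k$ are orthogonal to each other and to the diagonal terms. Since $\operatorname{Var}(y_i^2)=4\theta+2$, the variance is $\gamma^2$ times
$$(1+\theta)^2\sum_{i<k}(e_i+e_k)^2\,\mathbb EG_{ik}^2+(4\theta+2)\sum_ie_i^2\,\mathbb EG_{ii}^2+(1+\theta)^2\operatorname{Var}\Big(\sum_ie_iG_{ii}\Big).$$
The last term is $O(\ell/N)$ by (8). The first two sum to
$$\ell\,\big[2(1+\theta)^2(-m'-m^2)+(4\theta+2)m^2+o(1)\big].$$
By (18), the variance is $(\sigma^2+o(1))\ell$. The invariance principle now gives the stated limit, because $\sqrt n/(n\eta^2)\to\alpha$.

After the same truncation, a finite family of the $X_i$ is independent of all but boundedly many block sums. This gives the asymptotic independence.

*Step 3: passage to the limit.* Let $x\in\mathbb R^n$ be a unit vector, extended by zero. Let $\tilde x$ be its moving average on $\mathbb Z$, and let $\psi_x$ interpolate linearly the values $\sqrt n\,\tilde x_i$ at the points $i/n$. Since $1-\hat s(\omega)\ge c\min(1,N^2\omega^2)$, Parseval's identity gives
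$$\|x-\tilde x\|^2\le2\mathcal Q(x),\qquad\sum_i(\tilde x_{i+1}-\tilde x_i)^2\le\frac{C\mathcal Q(x)}{N^2},\qquad\int(\psi_x')^2\le\frac{C\mathcal Q(x)}{\eta^2}.$$
By the first two bounds and (20), $|x^\top Vx-\sum_i\tilde x_i^2U_i|\prec N^{-1/2}\sqrt{\mathcal Q(x)}$, uniformly in $x$. Summation by parts then gives
$$\eta^{-2}x^\top Vx=-\int(\psi_x^2)'B_n+o_{\mathbb P}(1)\sqrt{\eta^{-2}\mathcal Q(x)}.\tag{23}$$

Let $q_n=\eta^{-2}\mathcal Q(F)$. By (21)–(23), $q_n\le O_{\mathbb P}(1)(1+\sqrt{q_n})$. Hence $q_n$ is tight, and $\psi_F$ is tight for the uniform norm. Take a subsequence along which $(B_n,\psi_F,q_n)$ converges, and use Skorokhod's representation. The limit $\psi$ of $\psi_F$ is nonnegative, has unit $L^2$ norm, belongs to $H^1(\mathbb R)$, and vanishes outside $[0,1]$.

Restrict Parseval's formula for $\mathcal Q(F)$ to $|\omega|\le R/n$, where $1-\hat s\sim N^2\omega^2/24$, and then let $R\to\infty$. This gives $\lim24q_n\ge\int(\psi')^2$. The integral in (23) converges because $\psi_F'$ converges weakly in $L^2$. Thus (21) and (22) give $\mathcal E(\psi)\le\mathcal E(\varphi)$ for a countable dense family of test functions $\varphi$. Hence $\psi=\psi_\beta$.

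*Step 4: normalization.* Step 3 shows that $F$ has negligible mass near the ends. By (3), $\|F-f/\|f\|\|\to0$ and $\|Df\|/\|f\|\to1$. At $z=\lambda_1$,
$$1=\|v\|^2=-\gamma f^\top M'f=-\gamma f^\top D'f-\gamma(Yv)^\top V'(Yv).$$
By (3), (18) and (20), this gives $\nu\|f\|\to1$. Then (13) and (19) give $\sqrt n\,a_i=(1+o_{\mathbb P}(1))\psi_F(i/n)$. The limit of the entries follows from (17), (19) and the independence in Step 2. The limit of the alignment follows from (15). ∎

### H. Proof of Theorems 3(b) and 1(c)

For a window $J$ of length $\ell$, let $\lambda^J$ be the largest eigenvalue of $K_J$, and put $\Pi(x)=\mathbb P(\lambda^J\ge x)$. The function $\Pi$ is continuous, since $\det(x-K_J)$ is a nonzero polynomial in the data. We begin with an estimate in the spirit of Wegner's [12].

Multiplying $y$ by $1+\delta$ replaces $K_J$ by $H_J+(1+\delta)^2(K_J-H_J)$. If $\lambda^J\ge z_-$ and $\|H_J\|\le\rho$, this raises $\lambda^J$ by at least $2\delta(z_--\rho)$. The density of the scaled $(y_i)_{i\in J}$ with respect to the original law has $L^r$ norm at most $e^{Cr\delta^2\ell}$, provided that $r\ge2$ and $r\delta\le c$. Hölder's inequality therefore gives
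$$\Pi(x-\tau)\le\Pi(x)^{1-1/r}e^{Cr\tau^2\ell}+e^{-cN}\qquad(x-\tau\ge z_-,\ \ 0<r\tau\le c).\tag{24}$$

*Proof of Theorem 3(b).* Let $Q=n/\ell$. Choose $R\to\infty$ so slowly that $R^3N^4\log Q/\ell^3\to0$. Set $\tau=R(N/\ell)^2$ and $r=R\log Q$. Then $r\tau^2\ell\to0$, and $r\tau\to0$ because $\log Q=o(N)$. Apply (24), treating $\Pi(x)\le Q^{-2}$ and $\Pi(x)>Q^{-2}$ separately. For every fixed $T$, we obtain
$$\Pi(x-\tau)-\Pi(x)=o(1/Q)\quad\text{uniformly over }\{x:\Pi(x)\le2T/Q\}.\tag{25}$$
All such $x$ exceed $\xi-o(1)$ by Theorem 1(a), so (24) does apply.

Cover $[n]$ by $O(Q)$ windows of length $\ell$ with bounded overlap. Choose cutoffs $0\le\phi_J\le1$ as in (1), so that at each index some $\phi_J$ equals $1$. Call $J$ *high* if $\lambda^J>\lambda_1-\tau$. The eigenvalue equation gives
$$(\lambda_1-\lambda^J)\|\phi_Jv\|^2\le(\phi_Jv)^\top(\lambda_1-K)\phi_Jv=\tfrac12v^\top[\phi_J,[\phi_J,K]]v.$$
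On $\mathcal G$ we have $\|K\|\le C$, since the blocks of $YSY$ have bounded Frobenius norms. By (1), the mass of $v$ outside the high windows is at most $C(N/\ell)^2/\tau=C/R$.

Choose $x_0$ with $\Pi(x_0)=T/Q$. Disjoint windows are independent and $\lambda_1\ge\lambda^J$. Hence $\lambda_1\ge x_0$ with probability at least $1-e^{-cT}$. On this event, two disjoint high windows $J,J'$ satisfy, in one of the two orders,
$$\lambda^J\ge x_0-\tau,\qquad\lambda^J-\tau\le\lambda^{J'}\le\lambda^J.$$
By independence and (25), this has probability at most $(2T/Q)\,o(1/Q)$. Sum over the $O(Q^2)$ pairs, and then let $T\to\infty$. With probability tending to one, all high windows intersect pairwise, so they lie in one interval of length $2\ell$. Replacing $\ell$ by $\lfloor\ell/2\rfloor$ proves the localization statement.

The choice $\ell=\lfloor(nN^{4/3})^{1/2}\rfloor$ is admissible. It gives $|\mathbf 1^\top v|/\sqrt n\le\sqrt{\ell/n}+o_{\mathbb P}(1)\to0$. ∎

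*Proof of Theorem 1(c).* Take $\ell=RN$, with $R$ large and fixed. Apply Theorem 1(a) and (2) to a stream of length $N^2$. A union bound over its windows gives $\Pi(\xi-C/R^2)\ge N^{-2}$, with $C$ independent of $R$. By (24) with $r=2$,
$$\Pi(\xi+R^{-2})\ge cN^{-4}e^{-C'N/R^3}.$$
Suppose $\log n\ge cL$ and take $R$ large enough. With probability tending to one, one of the $\lfloor n/\ell\rfloor$ disjoint windows then has $\lambda^J\ge\xi+R^{-2}$. Since $\lambda_1\ge\lambda^J$, the result follows. ∎

## IV. Conclusion

On long streams, the dominant eigenvector of the banded kernel matrix is a positive envelope multiplied by a signal with Gaussian noise. The second factor determines the error rate, which is the same for all $L\ll n\le e^{o(L)}$. The envelope governs how the alignment depends on $n$, and it localizes beyond $L^{4/3}$. Alignment therefore ceases to measure clustering performance on long streams.

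We have not treated bounded $n/L$ or the entries within $O(L)$ of the ends, where the constants should depend on the position. Mixtures with more classes, and the error rate for $n\ge e^{cL}$, also remain open.
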